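# The Worst-Case Backward Bit Complexity of Smooth Nonconvex Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), clients train encoders using feedback from a server that holds the labels and the head of the model. Wang et al. (NeurIPS 2023) apply zeroth-order estimation only at the $d_h$-dimensional embedding layer. They obtain the rate $O(d_h/\sqrt T)$ with a few backward scalars per round, whatever the number of parameters. We determine how far this dimension-free guarantee can be improved.

For $M$ clients, bounded gradients, smooth per-sample losses, $d_h\ge12$ and small $\epsilon$, finding an $\epsilon$-stationary point takes $\Theta(Md_h\epsilon^{-3})$ backward bits in the worst case over models and datasets. If only the average loss is smooth and $d_h$ exceeds a constant multiple of $\log(1/\epsilon)$, the answer is $\tilde\Theta(Md_h\epsilon^{-4})$. The lower bounds allow the server to know the whole problem and make computation and forward communication free. The hard instances use either long labels or a head unknown to the clients, and for one client we show that this is necessary: with a public head, $K$ classes and losses bounded below, $O(\epsilon^{-2}\log K)$ bits suffice, ignoring computation.

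## 1 Introduction

VFL trains a model whose input features are divided among several clients. Each client sends a short embedding of its features to a server, which evaluates a head on the embeddings and replies. These backward messages are the clients' only source of information about the labels and about a private head.

Wang et al. [1] use the narrowness of the embedding layer to shorten the replies. In their method, VFL-CZOFO, the server returns $q$ loss differences and the client backpropagates the resulting estimate. Their bound on the average squared gradient norm after $T$ rounds is $O(d_h/\sqrt T)$. In particular, the total feedback does not grow with the size of the encoders.

Two questions follow. First, how much feedback does the best protocol need? Oracle lower bounds do not answer this, because a server could optimize by itself and transmit only a compressed description of the answer. The clients know their encoders, so it is plausible that this description is much shorter than a training run. Second, the privacy argument of [1] keeps the head secret from the clients. What does that secrecy cost in communication?

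For the first question, we construct problems on which describing any approximate stationary point takes as many bits as an entire variance-reduced training run. The obstacle is that each sample sees only $d_h$ numbers computed from the weights. Nevertheless, the average loss must check a string of about $d_h\epsilon^{-3}$ bits, and it must have a large gradient wherever that string is wrong. We achieve this by passing fingerprints of the string through the embedding layer. For the second question, we show that with one client and two classes, hiding the head raises the complexity from $\Theta(\epsilon^{-2})$ to $\Theta(d_h\epsilon^{-3})$, under the conditions of the first item below.

With the gradient, smoothness and initial-gap bounds fixed and $\epsilon$ small, our contributions are:

- For smooth per-sample losses and $d_h\ge12$, every protocol needs $\Omega(Md_h\epsilon^{-3})$ backward bits in the worst case. If only the average is smooth and $d_h\ge C\log(1/\epsilon)$, it needs $\tilde\Omega(Md_h\epsilon^{-4})$ (Theorem 4.1).
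- A synchronous algorithm that sends only embeddings forward matches the first bound up to a constant and the second up to logarithms (Theorem 5.1).
- In the first setting, with one client, a public head, $K$ classes and losses bounded below, the complexity is $\Theta(\epsilon^{-2}\min\{d_h/\epsilon,\log K\})$ (Theorem 4.4).

## 2 A Detailed Comparison with Existing Bounds

Table 1 lists the closest results. The rate of [1] corresponds to $O(d_h^2\epsilon^{-4})$ rounds. Retuning the step size in its Theorem 5.2 gives $O(d_h\epsilon^{-4})$.

**Table 1: Cost of reaching gradient norm $\epsilon$, for fixed $M$ and problem constants**

| Work | Smoothness | Resource | Bound |
|---|---|---|---|
| VFL-CZOFO [1], retuned | each sample | rounds of $q$ scalars | $O(d_h\epsilon^{-4})$ |
| Arjevani et al. [2] | average loss | gradient queries | $\Omega(\epsilon^{-4})$ |
| Arjevani et al. [2] | mean-squared | gradient queries | $\Omega(\epsilon^{-3})$ |
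| Peng et al. [3] | each of $n$ samples | gradient queries | $\Omega(n+\sqrt n\,\epsilon^{-2})$ |
| Theorems 4.1(i), 5.1 | each sample | backward bits, any protocol | $\Theta(d_h\epsilon^{-3})$ |
| Theorems 4.1(ii), 5.1 | average loss | backward bits, any protocol | $\tilde\Theta(d_h\epsilon^{-4})$ |

The bounds in [2, 3] charge for queries, which are free in our model. The nonconvex communication bounds of [4, 5, 6] concern algorithms built from prescribed classes of compressors. The information-constrained bounds of [7, 8] concern convex problems whose messages are computed from gradient oracle responses. Counting possible outputs, as we do, goes back to Tsitsiklis and Luo [9], whose bounds involve the parameter dimension. Under an embedding constraint, the direct packing argument gives $d_h\epsilon^{-2}$ (Lemma B.3). We know of no earlier bound that gives the further powers of $1/\epsilon$ against a fully informed server.

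Several ingredients are borrowed.

- The bounded radial map comes from Carmon et al. [10]. Peng et al. [3] combine it with a hidden direction spread over many samples.
- Hidden paths surrounded by a field that leads back to the start appear in [11, 12].
- Our fingerprints are the public-coin equality test [13].
- The algorithm combines recursive and nested variance reduction [14, 15], its tree form [16], and the quantizer of QSGD [17].
- The public-head protocol uses multiplicative weights over labels, as Ghazi et al. [18] do for private vector queries.

The main new tool is Lemma B.4. It concatenates hard instances while increasing the embedding dimension by only a constant factor.

## 3 Method

**Problem Definition** Client $m\in[M]$ has weights $w_m$ and an encoder $h_{m,i}(w_m)\in\mathbb R^{d_h}$ for each sample $i\in[n]$. The features are absorbed into the encoder. The server has weights $w_0$, a head $\mathcal L$ and labels $y_i$. With $w=(w_0,\dots,w_M)$, the objective is
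$$f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w)=\mathcal L\big(w_0,h_{1,i}(w_1),\dots,h_{M,i}(w_M);y_i\big).$$
A point is $\epsilon$-stationary if $\|\nabla f(w)\|\le\epsilon$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $D=Md_h$.

**Assumption 3.1.** Let $G,L,\Delta>0$ and $L\le\bar L\le\infty$. The encoders and the head are continuously differentiable, and:

1. every encoder Jacobian has operator norm at most $1$, and $\|\nabla\mathcal L(\cdot\,;y)\|\le G$ for every label $y$;
2. $f$ is $L$-smooth and every $f_i$ is $\bar L$-smooth;
3. $f(0)-\inf f\le\Delta$.

After normalizing the Jacobians, the setting of [1] has $\bar L=L$ and also bounds the Hessian of the head. Our hard instances obey that extra condition, and our algorithm does not need it. Define
$$S=\min\Big\{\frac{\Delta\bar L}{G\epsilon},\frac{\Delta L}{\epsilon^2}\Big\},\qquad B_*=\frac{DG^2S}{\epsilon^2}=Md_h\,\Delta\min\Big\{\frac{\bar LG}{\epsilon^3},\frac{LG^2}{\epsilon^4}\Big\}.$$

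**Compressing the Replies** A *level-$j$ reply* for $(i,w)$ is formed as follows. The clients send their embeddings. The server computes the gradient of the head with respect to all $D$ embedding coordinates. It rounds each coordinate, randomly and without bias, to an adjacent multiple of $2^{-j}G/\sqrt D$. Each client receives its block and backpropagates it, while the server uses its exact gradient in $w_0$. Call the resulting estimate $\hat\nabla_jf_i(w)$.

**Algorithm** Short displacements receive few replies of high precision, and long displacements receive many replies of low precision. This avoids a logarithmic loss. Set
$$H=\max\Big\{0,\Big\lfloor\log_2\frac{GL}{\epsilon\bar L}\Big\rfloor\Big\},\qquad b_j=\Big\lceil\frac{56\,G^2}{2^{3j/2}\epsilon^2}\Big\rceil,\qquad R=\Big\lceil\frac{32\Delta L}{\epsilon^2}\Big\rceil,$$
with $H=0$ if $\bar L=\infty$. Samples are drawn independently and uniformly using shared randomness.

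---

**Algorithm 1** Multilevel quantized backpropagation

1. Set $w^0=0$. For $t=0,\dots,R-1$:
   - If $2^H$ divides $t$, let $g^t$ be the average of $\hat\nabla_0f_i(w^t)$ over $b_0$ samples.
   - Otherwise, let $2^{H-j}$ be the largest power of two dividing $t$, and put $t'=t-2^{H-j}$. Let $g^t$ be $g^{t'}$ plus the average of $\hat\nabla_jf_i(w^t)-\hat\nabla_jf_i(w^{t'})$ over $b_j$ samples.
   - Each party updates its own block of $w^{t+1}=w^t-g^t/(2L)$.
2. Output $w^t$ for a shared, uniformly random $t\in\{0,\dots,R-1\}$.

---

## 4 Lower Bound Analysis

**Protocol Model** The server may know the entire instance. Computation, shared randomness, forward messages and messages between clients are free. The schedule, the recipients and the ends of messages are determined by the randomness and the communication so far, so timing carries no free information. A *$B$-bit protocol* sends at most $B$ bits from the server in total. Each party outputs its own weights.

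**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Suppose $G/\epsilon\ge C$ and $\Delta L\epsilon\le G^3$, and put $\Lambda=\log_2(G/\epsilon)$. Assume one of the following.*

*(i) $\bar L=L$, $d_h\ge12$ and $S\ge C$. In this case put $B_0=cB_*$.*

*(ii) $d_h\ge96\Lambda$ and $S\ge\Lambda^C$. In this case put $B_0=B_*/\Lambda^C$.*

*Then there is a finite family of instances satisfying Assumption 3.1, differing only in their labels, such that each point is $\epsilon$-stationary for at most a $2^{-B_0}$ fraction of the family. On a uniformly random member, every $B$-bit protocol succeeds with probability at most $2^{B+1-B_0}$.*

*The same holds for a family of unlabeled instances that differ only in their head.*

*Proof sketch:* The full proof is in Appendix B. A client's weights contain a clock and a sequence of registers. When the clock points at a register, the average loss pulls that register toward a hidden codeword of about $d_h(G/\epsilon)^2$ bits. One embedding coordinate carries a fingerprint of all earlier registers. A correct fingerprint drives the clock forward, and an incorrect one drives it backward. Hence the gradient can be small only if every register is correct. The gradient bound lets one fingerprint protect only about $G/\epsilon$ registers. We therefore record their combined key in a wider register and repeat the construction.

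*Remark 4.2.* For fixed $G,L,\bar L,\Delta$, the conditions on $G/\epsilon$, $\Delta L\epsilon$ and $S$ hold for all small $\epsilon$. In case (i), the dimension and the sample size can be taken polynomial (Appendix B.5).

*Remark 4.3.* Fix $M,G,L=\bar L,\Delta$ and let $d_h\ge12$. With $T$ replies of $q$ scalars of $b$ bits each, the worst-case expected squared gradient norm is $\Omega((d_h/(qbT))^{2/3})$ once $qbT/d_h$ is large. No batch size, local update rule or choice of perturbation directions avoids this bound.

**Theorem 4.4.** *Let $M=1$ and $\epsilon\le G$, and let Assumption 3.1 hold. Suppose the client knows the head, there are $K\ge2$ possible labels, and each sample's loss is bounded below in $w$ for every label. Then $O((G/\epsilon)^2\log K)$ backward bits suffice to find an $\epsilon$-stationary point with probability at least $3/4$. Under the conditions of Theorem 4.1(i), the optimal worst-case number of bits for this task is*
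$$\Theta\big((G/\epsilon)^2\min\{d_hS,\ \log K\}\big).$$

The proof is in Appendix D.

*Remark 4.5.* In this setting with two classes, hiding the head multiplies the complexity by $\Theta(d_h\Delta L/(G\epsilon))$.

## 5 Convergence Analysis

**Theorem 5.1.** *Under Assumption 3.1 and for $\epsilon\le G$, the output of Algorithm 1 satisfies $\mathbb E\|\nabla f\|^2\le\epsilon^2/4$. It is therefore $\epsilon$-stationary with probability at least $3/4$. Every run uses $O(B_*+DG^2/\epsilon^2)$ backward bits.*

The proof is in Appendix C.

*Remark 5.2.* In the regime of Theorem 4.1(i), the best squared gradient norm attainable with $B$ backward bits is thus $\Theta((Md_h\Delta LG/B)^{2/3})$. The exponent $1/2$ of [1] improves to $2/3$ and no further. When $\bar L=\infty$, case (ii) shows that $1/2$ is the best exponent.

*Remark 5.3.* If the head is smooth, the replies can be computed from loss values alone, by coordinate finite differences. Randomized rounding is uniformly continuous in total variation and there are finitely many replies. A small enough difference step therefore changes the law of the run by an arbitrarily small amount.

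## 6 Limitation

The lower bounds use specially constructed encoders and do not describe typical networks. They leave open the complexity when the sample size or the parameter dimension is small. Case (ii) loses logarithmic factors, and we do not bound its sample size polynomially. Replies of infinite precision are outside the model.

Algorithm 1 is synchronous, unlike VFL-CZOFO, and we do not count its forward traffic. The protocol of Theorem 4.4 solves a nonconvex problem in every round. We claim differential privacy for neither protocol, and we report no experiments.

## 7 Conclusion

With bounded gradients, smooth per-sample losses, $d_h\ge12$ and small $\epsilon$, the worst-case backward complexity of VFL is $\Theta(Md_h\Delta LG/\epsilon^3)$ bits. Quantized backpropagation with variance reduction attains it. A server that already knows a solution can save only a constant factor.

# Supplemental Material

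## A Notation Table

| Symbol | Meaning |
|---|---|
| $C$ | an absolute constant that may change between occurrences |
| $N,\ \sigma,\ \gamma$ | a positive integer, $\sigma=N^{-1/2}$, and $\gamma=1/4200$ |
| $\rho(x)$ | $x/\sqrt{1+\lVert x\rVert^2}$ |
| $\nu(x)$ | $x$ minus its projection onto the convex set assigned to that variable |
| $[\phi]_\lambda$ | $\max\{\sup\lVert\phi\rVert/\lambda,\ \mathrm{Lip}(\phi),\ \mathrm{Lip}(\nabla\phi)\}$, for $\lambda\ge1$ |

Jacobians are measured in operator norm. In every dimension, $\rho$ is $1$-Lipschitz and its Jacobian is $C$-Lipschitz. The map $\nu$ is $1$-Lipschitz, and it acts blockwise on product sets.

Call a scalar function $\psi$ *$\lambda$-slow* if $|\psi|\le C$, $\mathrm{Lip}(\psi)\le C/\lambda$ and $\mathrm{Lip}(\nabla\psi)\le C/\lambda^2$. A product of boundedly many such functions is $\lambda$-slow. The product rule gives
$$[\lambda\psi]_\lambda\le C,\qquad[\psi\phi]_\lambda\le C[\phi]_\lambda.\tag{1}$$
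Lipschitz bounds on Euclidean space can be checked locally. Hence a finite sum obeys the bounds of its terms, up to a constant, if each point has a neighborhood meeting only boundedly many of their supports.

## B Proof of the Lower Bound

### B.1 Registers

There is a subset of $\{\pm1\}^d$ of size at least $e^{d/32}$ whose pairwise inner products are at most $d/4$. To see this, choose points greedily: by Hoeffding's inequality, each choice excludes at most an $e^{-d/32}$ fraction of the cube. So every finite set $V$ has a *code*, that is, unit vectors $c(v)$ in dimension $O(1+\log|V|)$ with pairwise inner products at most $1/4$.

A *register of width $\lambda\ge1$* for $V$ is a variable $u$ in the space of a code. Its assigned convex set is the ball of radius $10\lambda$ about $0$. Its *score* for $v\in V$ is
$$s_v(u)=\langle c(v),\rho(u/\lambda)\rangle\in(-1,1).$$
Each score is $\lambda$-slow.

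**Lemma B.1.** *The closed sets $\{s_v\ge0.8\}$ are pairwise disjoint. If $s_v(u)\le0.9$, $g\ge0$ and $\mu\ge1$, then*
$$\|-g\nabla s_v(u)+\mu\nu(u)\|\ge\gamma\min\{g/\lambda,1\}.$$

*Proof.* For $v\ne v'$ we have $s_v+s_{v'}\le\|c(v)+c(v')\|\le\sqrt{2.5}<1.6$. This proves the first claim.

For the second, put $x=u/\lambda$, $W=\sqrt{1+\|x\|^2}$, $s=s_v(u)$ and $U=10c(v)-x$. Differentiation gives
$$\lambda\langle\nabla s_v,U\rangle=\frac{10(1-s^2)}W-\frac s{W^2}.$$
For $0\le s\le0.9$ this is at least $1/W$. For $s<0$ it is at least $10/W^3$, since $1-s^2\ge W^{-2}$. Moreover,
$$-\langle\nu,U\rangle\ge\|\nu\|(\|x\|-10)\ge0.$$

If $\|x\|\le11$, then $W\le12$ and $\|U\|\le21$, and $\langle g\nabla s_v-\mu\nu,U\rangle\ge g/(200\lambda)$. If $\|x\|>11$, then $\|\nu\|\ge1$, and the same inner product is at least $\|x\|-10\ge\|U\|/21$. In both cases, divide by $\|U\|$. ∎

### B.2 Locks

**Definition B.2.** A *lock* has a finite key set $V$, a width $\lambda\ge1$, a size $\kappa\ge1$, an embedding dimension $e$ and a label length $b$. It consists of:

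- variables $(z,u)$, where $z$ is assigned a compact convex set containing $0$ and $u$ is a register of width $\lambda$ for $V$;
- potentials $F_v(z,u)=a_v(z,s_v(u))$, where $a_v(z,s)$ is $C^1$ and nonincreasing in $s\in(-1,1)$;
- finitely many encoders $h_i(z,u)\in\mathbb R^e$ that do not depend on $v$, $C^\infty$ heads $\ell(\cdot\,;y)$ for $y\in\{\pm1\}^b$, and labels $y_i(v)$.

We write $Q$ for the product of the two convex sets. With $i$ uniform, we require:

**(K1)** $\mathbb E_i\,\ell(h_i(z,u);y_i(v))=\sigma F_v(z,u)$.

**(K2)** $[h_i]_\lambda\le\kappa$, $[\ell(\cdot\,;y)]_\lambda\le\kappa$ and $|F_v|\le\kappa\lambda$.

**(K3)** For all $v,z,s$ and $\mu\ge1$: if $\|\nabla_za_v(z,s)+\mu\nu(z)\|<\gamma$, then $\partial_sa_v(z,s)\le-\lambda$.

The lock is *tame* if every $F_v$ is also $\kappa$-smooth.

Property (K3) says that once the internal variables $z$ are nearly at rest, the register is pulled toward the key. Together with Lemma B.1 it gives, for every $\mu\ge1$,
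$$\|\nabla F_v(z,u)+\mu\nu(z,u)\|<\gamma\quad\Longrightarrow\quad s_v(u)>0.9.\tag{2}$$

Below, $\mathrm{clip}$ denotes a smooth function that is the identity on $[-C_1,C_1]$ and is bounded together with its first two derivatives. Here $C_1\ge1$ is a large enough absolute constant.

**Lemma B.3.** *For each $k\ge1$ there is a tame lock with $\lambda=1$, $\kappa\le C$, $e=b=k$ and $\ln|V|\ge Nk/32$.*

*Proof.* Take $V\subset\{\pm1\}^{Nk}$ as in B.1, with $c(v)=v/\sqrt{Nk}$. There is no variable $z$, and $a_v(s)=-s$, so (K3) holds.

Split the coordinates into $N$ blocks of length $k$. Let $h_i(u)$ and $y_i(v)$ be the $i$th blocks of $\rho(u)$ and $v$. Let $\ell(x;y)=-\mathrm{clip}(\langle y,x\rangle/\sqrt k)$. The average loss is
$$-\frac{\langle v,\rho(u)\rangle}{N\sqrt k}=-\sigma s_v(u),$$
which is (K1). The bounds on $\rho$ give (K2) and tameness. ∎

### B.3 Concatenating Locks

**Lemma B.4.** *Given a lock and an integer $1\le T\le\sqrt N$, there is a lock with key set $V^T$, width $T\lambda$, size at most $C\kappa$, embedding dimension $2e+2$ and label length at most $3Tb$. If the given lock is tame and $T\le2\lambda$, the new lock is tame.*

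*Proof.* **The potential.** The new internal variable is $z'=(\zeta,z_1,u_1,\dots,z_T,u_T)$, with convex set $[0,(T+1)\lambda]\times Q^T$. The *clock* is $\tau=\zeta/\lambda$. The new register $u'$ has width $T\lambda$, key set $V^T$ and scores $s'_v$.

Fix a smooth nondecreasing $\alpha$ with $\alpha=0$ on $(-\infty,0]$ and $\alpha=1$ on $[1,\infty)$. Define
$$\theta(\tau)=2+\int_0^\tau\alpha(x+2)\,\alpha(T+1-x)\,dx,\qquad p(\tau)=\int_0^\tau\alpha(x+2)\,\alpha(T+3-x)\,dx.$$
Then $0\le\theta\le T+3$, with $\theta'=1$ on $[-1,T]$ and $\theta'=0$ on $[T+1,\infty)$. Also $|p|\le T+3$, and $p(\tau)=\tau$ on $[-1,T+2]$. Define nonnegative weights
$$\omega_0=1-\alpha(\tau),\qquad\omega_t=\alpha(\tau-t+1)-\alpha(\tau-t)\quad(0<t<T),\qquad\omega_T=\alpha(\tau-T+1).$$

For a prefix $\pi\in V^t$ with $0\le t\le T$, put
$$P_\pi=(1-E_\pi)_+^2,\qquad E_\pi=\sum_{j\le t}\big(9-10s_{\pi_j}(u_j)\big)_+^2.$$
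For a key $v\in V^T$, abbreviate $s_t=s_{v_t}(u_t)$, $P_t=P_{(v_1,\dots,v_t)}$ and $\Gamma=\sum_t\omega_tP_t$. Then $\Gamma=1$ for $\tau\le0$ and $\Gamma=P_T$ for $\tau\ge T$. For $\tau\in[t-1,t]$,
$$\Gamma=P_{t-1}+\alpha(\tau-t+1)(P_t-P_{t-1}).\tag{3}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,0]$ and is supported in $[-5/4,1/4]$. Put $\beta=8\kappa\|\chi'\|_\infty\ge1$, and define
$$a'_v(z',s')=\beta\lambda\,(p-2\theta\Gamma)+\sum_{t=1}^T\chi(\tau-t)\,a_{v_t}(z_t,s_t)-4T\lambda\,P_T\,(1+s').\tag{4}$$
Every term is nonincreasing in each of $s_1,\dots,s_T,s'$. Also $|a'_v|\le C\kappa T\lambda$.

**Verification of (K3).** Assume $\|\nabla_{z'}a'_v+\mu\nu(z')\|<\gamma$ with $\mu\ge1$. Since $\partial_{s'}a'_v=-4T\lambda P_T$, it suffices to show that $P_T\ge1/4$.

At most two of the windows $\chi(\tau-t)$ are nonzero at a point. Therefore
$$\partial_\zeta a'_v=\beta\,(p'-2\theta'\Gamma-2\theta\,\partial_\tau\Gamma+\mathrm{err}),\qquad|\mathrm{err}|\le1/4,\tag{5}$$
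and $\mathrm{err}=0$ outside $[-1/4,T+1/4]$.

*Step 1: $\tau\in[-1,T+2]$.* If $\tau<-1$, then (5) equals $-\beta\alpha(\tau+2)\le0$, while $\mu\nu(\zeta)<-1$. If $\tau>T+2$, then (5) equals $\beta p'\ge0$, while $\mu\nu(\zeta)>1$. Both cases contradict the assumption. In particular, $p'=1$.

*Step 2: $\partial_\tau\Gamma=0$.* This is immediate outside $[0,T]$. Let $\tau\in[t-1,t]$ with $t\in[T]$, so that $\chi(\tau-t)=1$. The $z_t$ block of the assumption, with (K3) for the given lock, yields $\partial_sa_{v_t}\le-\lambda$. The other terms of (4) are nonincreasing in $s_t$, so $\partial_{s_t}a'_v\le-\lambda$. Lemma B.1, applied to the $u_t$ block, forces $s_t>0.9$. Hence $P_t=P_{t-1}$, and (3) gives the claim.

*Step 3: $\theta'\Gamma\in[1/4,3/4]$.* If $\theta'\Gamma>3/4$, then $\tau<T+1$, so $\nu(\zeta)\le0$, while (5) is below $-\beta/4$. If $\theta'\Gamma<1/4$, then $\tau>0$, because $\theta'\Gamma=1$ on $[-1,0]$. So $\nu(\zeta)\ge0$, while (5) exceeds $\beta/4$. Both cases contradict the assumption.

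*Step 4: $\tau\ge T$.* Steps 1 and 3 exclude $\tau\le0$. Suppose $0<\tau<T$, say $\tau\in[t-1,t]$. Then $\theta'=1$, so $\Gamma=P_t=P_{t-1}\in[1/4,3/4]$. Put $\delta_j=(9-10s_j)_+$ and $E=\sum_{j<t}\delta_j^2$. The range of $P_{t-1}$ gives $1/9<E\le1/2$.

For $j<t$, both $P_{t-1}$ and $P_t$ have derivative $40(1-E)\delta_j\ge20\delta_j$ in $s_j$. Since $\theta\ge2$ and $\beta\ge1$, we get $-\partial_{s_j}a'_v\ge3\lambda\delta_j$. Apply Lemma B.1 to every block $u_j$ with $\delta_j>0$:
$$\|\nabla_{z'}a'_v+\mu\nu\|^2\ge\gamma^2\sum_{j<t}\min\{9\delta_j^2,1\}\ge\gamma^2\min\{9E,1\}=\gamma^2.$$
This contradicts the assumption.

Thus $\Gamma=P_T$. Step 3 and $\theta'\le1$ now give $P_T\ge1/4$, which proves (K3).

**The fingerprint.** We first check that each $P_\pi$ is $\lambda$-slow, with constants independent of $T$. We have $\|\nabla E_\pi\|\le20\sqrt{E_\pi}/\lambda$. The map $\nabla E_\pi$ acts blockwise and is $C/\lambda^2$-Lipschitz on each block, hence overall. The claim follows from $\nabla P_\pi=-2(1-E_\pi)_+\nabla E_\pi$ and the fact that $P_\pi$ vanishes where $E_\pi\ge1$.

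On the support of $P_\pi$, every score $s_{\pi_j}(u_j)$ is at least $0.8$. By Lemma B.1, distinct prefixes of the same length therefore have disjoint supports.

For $\pi\in V^t$, define
$$W_\pi=-2\beta\lambda\theta\,\omega_tP_\pi+\mathbf 1_{t=0}\,\beta\lambda p-\mathbf 1_{t=T}\,4T\lambda P_\pi\,(1+s'_\pi(u')).$$
By (4), the new potential is
$$F'_v=\sum_{t=0}^TW_{(v_1,\dots,v_t)}+\sum_{t=1}^T\chi(\tau-t)\,F_{v_t}(z_t,u_t).\tag{6}$$
Each $W_\pi/(\kappa T\lambda)$ is $\lambda$-slow, because $\theta/T$, $p/T$, $\omega_t$, $P_\pi$ and $s'_\pi$ are. Near any point, at most five of all the functions $W_\pi$ are nonzero. Indeed, there is at most one for each length $t$, and a length $0<t<T$ requires $|\tau-t|\le1$.

For an assignment $\xi$ of signs to all prefixes, including the empty one, define the *fingerprint*
$$X_\xi=\frac1{\kappa T\lambda}\sum_\pi\xi(\pi)W_\pi.$$
It is $\lambda$-slow, so $|X_\xi|\le C_1$, and it does not depend on $v$. For uniformly random $\xi$,
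$$\kappa T\lambda\;\mathbb E_\xi[\xi(\pi)X_\xi]=W_\pi.\tag{7}$$

**Verification of (K1).** The new samples are all pairs $(i,\xi)$. Fix two smooth bumps. The first, $\tilde\chi$, equals $1$ on $[-5/4,1/4]$ and is supported in $[-3/2,1/2]$. The second, $\hat\chi$, equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

The new encoder outputs $(Z_0,Z_1,x_1,x_2)\in\mathbb R^{2e+2}$, where
$$Z_j=\sum_{t\equiv j\ (\mathrm{mod}\ 2)}\tilde\chi(\tau-t)\,h_i(z_t,u_t),\qquad x_1=\lambda p(\tau),\qquad x_2=\lambda X_\xi.$$
The new label lists $y^t=y_i(v_t)$ for $1\le t\le T$ and $\eta_t=\xi(v_1,\dots,v_t)$ for $0\le t\le T$. Its length is $Tb+T+1\le3Tb$. The new head is
$$\sum_{t=1}^T\chi\Big(\frac{x_1}\lambda-t\Big)\ell(Z_{t\bmod2};y^t)+\sigma\kappa T\lambda\,\mathrm{clip}\Big(\frac{x_2}\lambda\Big)\Big[\eta_0+\eta_T+\sum_{0<t<T}\hat\chi\Big(\frac{x_1}\lambda-t\Big)\eta_t\Big].\tag{8}$$

We have $\chi(p(\tau)-t)=\chi(\tau-t)$. Where this is nonzero, $Z_{t\bmod2}=h_i(z_t,u_t)$. So the first part of (8) averages to $\sigma$ times the second sum in (6).

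For $0<t<T$, we have $\hat\chi(p(\tau)-t)=1$ on the support of $\omega_t$. By (7), the second part of (8) averages to $\sigma$ times the first sum in (6). This proves (K1).

**Verification of (K2) and tameness.** Every sum of windows above has bounded overlap, and $\sigma T\le1$. By (1), the new encoders and heads satisfy $[\,\cdot\,]_{T\lambda}\le[\,\cdot\,]_\lambda\le C\kappa$. The bound on $|F'_v|$ was noted after (4). This proves (K2).

Now suppose the given lock is tame and $T\le2\lambda$. The first sum in (6) has smoothness constant at most $C\kappa T/\lambda\le2C\kappa$. Taylor's inequality with a unit step gives $\|\nabla F_{v_t}\|\le2\kappa\lambda+\kappa/2$. By the product rule, each $\chi(\tau-t)F_{v_t}$ is $C\kappa$-smooth. Bounded overlap then gives tameness. ∎

### B.4 From Locks to VFL Instances

**Lemma B.5.** *Let $J\ge0$, $k\ge1$ and $1\le T_1,\dots,T_J\le\sqrt N$ be integers. Put $\lambda_j=T_1\cdots T_j$, with $\lambda_0=1$, and $\lambda=\lambda_J$. Let $A=C^{J+1}$ for a suitable absolute constant $C$. There are one-client objectives $\phi_v$, $v\in V$, that differ only in their labels and satisfy:*

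1. *$\ln|V|\ge Nk\lambda/32$, the embedding dimension is at most $2^J(k+2)$, and labels have at most $3^Jk\lambda$ bits.*
2. *Encoder Jacobians have norm at most $1$. Heads are $A$-Lipschitz and $A$-smooth. Per-sample losses are $A$-smooth and bounded below.*
3. *$\phi_v(0)-\inf\phi_v\le A\sigma\lambda$.*
4. *The sets $\{\|\nabla\phi_v\|<\gamma\sigma\}$ are pairwise disjoint.*
5. *If $T_j\le2\lambda_{j-1}$ for all $j$, each $\phi_v$ is $A\sigma$-smooth.*

*The same objectives and bounds can be realized by unlabeled instances that differ only in their head.*

*Proof.* Start from Lemma B.3 and apply Lemma B.4 with $T_1,\dots,T_J$. The resulting lock has size $\kappa\le C^{J+1}$ and embedding dimension $2^J(k+2)-2$. Write $w=(z,u)$, and define
$$\Psi(w)=\frac{\sqrt{1+\sigma^2\|\nu(w)\|^2}-1}\sigma,\qquad\phi_v=\sigma F_v+4\kappa^2\Psi.$$
We have $\nabla\Psi=\rho(\sigma\nu)$. So $\Psi$ is nonnegative, $1$-Lipschitz and $\sigma$-smooth, and $\Psi(0)=0$.

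Use the encoder $(h_i/(2\kappa),\Psi/2)$ and the head $(x,x')\mapsto\ell(2\kappa x;y)+8\kappa^2x'$. Claims 1, 2, 3 and 5 follow from the two lemmas, (K1), (K2) and the chain rule, for any $A\ge10\kappa^3$.

For claim 4, suppose $\|\nabla\phi_v(w)\|<\gamma\sigma$. By (K1) and (K2), $\|\sigma\nabla F_v\|\le\kappa^2$. Hence $\|\rho(\sigma\nu)\|\le1/2$, that is, $\sigma^2\|\nu\|^2\le1/3$. Therefore
$$\nabla\phi_v=\sigma(\nabla F_v+\mu\nu),\qquad\mu=\frac{4\kappa^2}{\sqrt{1+\sigma^2\|\nu\|^2}}\ge1.$$
By (2), $s_v(u)>0.9$. By Lemma B.1, this determines $v$.

To remove the labels, number the samples $1,\dots,n$ and append the constant coordinate $x''=3\lambda i$ to the $i$th encoder. Use the head
$$\sum_{j=1}^n\chi(x''/\lambda-3j)\,\ell(2\kappa x;y_j(v))+8\kappa^2x'.$$
The per-sample losses are unchanged. By (1), the bounds on the head change by at most an absolute factor. ∎

*Proof of Theorem 4.1.* **Scaling.** The depth $J$, which determines $A$, is chosen below. Put
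$$\bar A=\frac{3A}\gamma,\qquad r_0=\max\Big\{\frac G{\bar L},\frac\epsilon L\Big\},\qquad r=\bar Ar_0,\qquad N=\Big\lfloor\Big(\frac{\gamma G}{2A\epsilon}\Big)^2\Big\rfloor.$$
Then $S=\Delta/(\epsilon r_0)$. In both cases below, $A$ is at most a fixed power of $\Lambda$. Since $G/\epsilon\ge C$, the integer $N$ is large, and
$$\frac{2A\epsilon}{\gamma G}\le\sigma\le\frac{\bar A\epsilon}G.\tag{9}$$

There are no server weights. For $(v_1,\dots,v_M)\in V^M$, let
$$f(w)=\frac{Gr}{AM}\sum_{m=1}^M\phi_{v_m}\big(\sqrt M\,w_m/r\big).$$
To realize $f$, replace each encoder $h$ of Lemma B.5 by $(r/\sqrt M)\,h(\sqrt M\,w_m/r)$, padded with zeros. Combine the heads by the same formula as $f$, and concatenate the labels.

The Jacobians still have norm at most $1$. Each client's block of the head gradient has norm at most $G/\sqrt M$. The head and the per-sample losses are $G/r$-smooth, and $G/r\le\bar L$. By (9), the initial gap is at most $Gr\sigma\lambda\le\Delta$, provided that
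$$\lambda\le S/\bar A^2.\tag{10}$$
It remains to choose $J$ and the $T_j$ so that (10) holds and $f$ is $L$-smooth.

**Case (i).** Here $f$ is $L$-smooth because every $f_i$ is. Take $J=2$ and $T_1=T_2=\lfloor\sqrt S/\bar A\rfloor$. The condition $\Delta L\epsilon\le G^3$ gives $S\le(G/\epsilon)^2$, so $T_j\le\sqrt N$ by (9). Then (10) holds and $\lambda\ge S/(4\bar A^2)$.

**Case (ii).** Take $J=\lceil\log_2\Lambda\rceil+4$. Then $2^J\le32\Lambda$, the constant $\bar A$ is at most a fixed power of $\Lambda$, and $S\ge\bar A^2$. Let $T_j$ be the largest power of two not exceeding
$$\min\Big\{2\lambda_{j-1},\ \sqrt N,\ \frac S{\bar A^2\lambda_{j-1}}\Big\}.$$
By induction this minimum is at least $1$, and (10) holds. By claim 5 of Lemma B.5, $f$ has smoothness constant at most $G\sigma/r\le\epsilon/r_0\le L$.

We show that $\lambda\ge S/(2\bar A^2)$. This is clear if the third entry ever attains the minimum, so suppose it never does. As long as the first entry is the minimum, $2\lambda_j=2^{2^j}$, and this exceeds $\sqrt N$ by $j=J-4$. Once the second entry is the minimum, it remains so. Hence the last four factors are each at least $\sqrt N/2\ge(G/\epsilon)^{3/4}$. This gives $\lambda\ge(G/\epsilon)^3\ge S$, contradicting (10).

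**Counting.** In both cases $d_h\ge3\cdot2^J$. Take $k=\lfloor d_h/2^J\rfloor-2\ge d_h/2^{J+2}$. We have
$$\|\nabla f(w)\|^2=\frac{G^2}{A^2M}\sum_{m=1}^M\big\|\nabla\phi_{v_m}(\sqrt M\,w_m/r)\big\|^2.$$
If $w$ is $\epsilon$-stationary, (9) shows that at most $M/4$ of these gradients have norm at least $\gamma\sigma$. For every other client, claim 4 determines $v_m$ from $w_m$.

So $w$ is $\epsilon$-stationary for at most $2^M|V|^{M/4}$ key tuples. Since $|V|\ge16$, this is at most a $|V|^{-M/2}$ fraction of all tuples. Moreover,
$$\frac M2\log_2|V|\ge\frac{MNk\lambda}{64}\ge\frac{c\,B_*}{2^JA^4}$$
for an absolute $c>0$. This gives the stated $B_0$ in each case.

Finally, fix all the randomness of a $B$-bit protocol. The clients' inputs are the same throughout the family, so their joint output is a function of the backward transcript. It takes fewer than $2^{B+1}$ values. A union bound over these values, followed by averaging over the randomness, completes the proof. ∎

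### B.5 Size of the Instances in Case (i)

Here $\kappa$ is an absolute constant and $\lambda\le N$. With the codes of B.1, each client has dimension $d=O(Nk\lambda)$, and $Q$ lies in a ball of radius $N^{O(1)}$. The functions $\ell(h_i;y_i(v))$ have magnitude $O(\lambda)$, and they are $O(1)$-Lipschitz and $O(1)$-smooth.

Draw $n=\lceil CNd\log N\rceil$ samples independently. Consider the region $\{\|\nu\|\le C'\lambda/\sigma\}$ for a large absolute $C'$. It has a net of mesh $\sigma/C'$ and size $\exp(O(d\log N))$. Apply Hoeffding's inequality, with a union bound over this net, a $1/2$-net of directions, and $V$. With positive probability, throughout the region and for every $v$, the sample average is within $\sigma\lambda$ of $\sigma F_v$ in value and within $\gamma\sigma/2$ in gradient.

Outside the region, the term $4\kappa^2\Psi$ exceeds $2\kappa\lambda$ and has gradient norm above $2\kappa^2$. So no point there is nearly stationary or has a lower value than the origin. Claims 1–4 of Lemma B.5 therefore hold for the sampled instance, with $\gamma/2$ in place of $\gamma$ and a larger absolute $A$. Hence $n=O(d_hS(G/\epsilon)^4\log(G/\epsilon))$ samples suffice in case (i).

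## C Proof of Theorem 5.1

**One reply.** The rounding is unbiased, and the Jacobians have norm at most $1$. Conditionally on $(i,w)$,
$$\mathbb E\hat\nabla_jf_i=\nabla f_i,\qquad\mathbb E\|\hat\nabla_jf_i-\nabla f_i\|^2\le4^{-j}G^2.$$
The $D$ transmitted integers have average magnitude at most $2^j+1$. An Elias code with a sign bit spends at most $2\log_2(1+|x|)+2$ bits on an integer $x$. By concavity, a level-$j$ reply costs $O(D(j+1))$ bits.

**Estimation error.** Put $\eta=1/(2L)$, $e^t=g^t-\nabla f(w^t)$ and $\Sigma=\sum_{t<R}\mathbb E\|g^t\|^2$.

At a multiple of $2^H$, the error $e^t=\xi^t$ is conditionally centered, with second moment at most $2G^2/b_0$. At a level-$j$ time with $j\ge1$, we have $e^t=e^{t'}+\xi^t$, where $\xi^t$ is conditionally centered. Writing $l_j=2^{H-j}$,
$$\mathbb E\|\xi^t\|^2\le\frac{\bar L^2\,\mathbb E\|w^t-w^{t'}\|^2+2\cdot4^{-j}G^2}{b_j}\le\frac{\bar L^2\eta^2l_j\sum_{s=t'}^{t-1}\mathbb E\|g^s\|^2+2\cdot4^{-j}G^2}{b_j}.$$

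The $\xi^t$ are martingale differences, so their second moments add. Each error contains exactly one level-$0$ term. For $j\ge1$, a level-$j$ term enters only the $l_j$ errors at times $t,\dots,t+l_j-1$. There are at most $R/l_j$ such terms, and their intervals $[t',t)$ are disjoint. Also $\bar L\eta l_j\le2^{-j}G/(2\epsilon)$. Therefore
$$\sum_{t<R}\mathbb E\|e^t\|^2\le\frac{2R\epsilon^2}{56}+\frac1{56}\sum_{j=1}^H2^{-j/2}\Big(\frac\Sigma4+2R\epsilon^2\Big)\le\frac{R\epsilon^2}8+\frac\Sigma2,\tag{11}$$
where we used $\sum_{j\ge1}2^{-j/2}<5/2$.

**Descent.** Smoothness of $f$ gives
$$f(w^{t+1})\le f(w^t)-\frac\eta2\|\nabla f(w^t)\|^2-\frac\eta4\|g^t\|^2+\frac\eta2\|e^t\|^2.$$
Summing over $t$ and using (11),
$$\frac1R\sum_{t<R}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4L\Delta}R+\frac{\epsilon^2}8\le\frac{\epsilon^2}4.$$
Markov's inequality gives the success probability.

**Total bits.** Since $2^H\le G/\epsilon$, we have $b_j\le57(G/\epsilon)^22^{-3j/2}$ for $j\le H$. Level $j$ is used at most $(1+R2^{-H})2^j$ times. The total number of bits is therefore at most
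$$C\,(1+R2^{-H})\,\frac{DG^2}{\epsilon^2}\sum_{j\ge0}(j+1)2^{-j/2}.$$
Finally, $2^H\ge\frac12\max\{1,GL/(\epsilon\bar L)\}$ gives $R2^{-H}\le1+64S$. The total is $O((1+S)DG^2/\epsilon^2)$. ∎

## D Proof of Theorem 4.4

**The protocol.** Let $f_{i,y}(w)$ be the loss of sample $i$ under label $y$. The client can evaluate these functions, including their dependence on $w_0$. It keeps a distribution $p_i$ on the labels of each sample, initially uniform, and defines
$$f_p=\frac1n\sum_i\sum_yp_i(y)f_{i,y}.$$
Put $R'=\lceil1700(G/\epsilon)^2\ln K\rceil$ and $\eta=\sqrt{\ln K/R'}/(2G)$. Each of $R'$ rounds proceeds as follows.

1. The client finds $w$ with $\|\nabla f_p(w)\|\le\epsilon/8$. Such a point exists because $f_p$ is $C^1$ and bounded below.
2. It draws a standard Gaussian vector $Z$ and, for all $i,y$, sends
$$\varphi(i,y)=\Big\langle Z,\ \nabla f_{i,y}(w)-\sum_{y'}p_i(y')\nabla f_{i,y'}(w)\Big\rangle.$$
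3. The server returns the sign $b\in\{\pm1\}$ of $\frac1n\sum_i\varphi(i,y_i)=\langle Z,\nabla f(w)-\nabla f_p(w)\rangle$.
4. The client multiplies each $p_i(y)$ by $e^{\eta b\varphi(i,y)}$ and renormalizes.

The output is the point from a uniformly random round. The client forwards its $w_0$ block to the server.

**Analysis.** The potential $\Phi=\frac1n\sum_i\ln(1/p_i(y_i))$ is nonnegative and starts at $\ln K$. In one round it changes by
$$-\eta\,|\langle Z,\nabla f-\nabla f_p\rangle|+\frac1n\sum_i\ln\sum_yp_i(y)e^{\eta b\varphi(i,y)}.$$
Since $\varphi(i,\cdot)$ has mean zero under $p_i$, each logarithm is nonnegative for both values of $b$. We may therefore bound it by its sum over the two values.

Each $\varphi(i,y)$ is a centered Gaussian with variance at most $4G^2$. By Jensen's inequality, that sum has expectation at most $4\eta^2G^2$. So the conditional expected change in $\Phi$ is at most
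$$-\eta\sqrt{2/\pi}\,\|\nabla f-\nabla f_p\|+4\eta^2G^2.$$
Summing over the rounds, the output round satisfies
$$\mathbb E\|\nabla f-\nabla f_p\|\le4G\sqrt{\frac{\pi\ln K}{2R'}}\le\frac\epsilon8.$$
Thus $\mathbb E\|\nabla f\|\le\epsilon/4$, and Markov's inequality proves the first claim. Using the cheaper of this protocol and Algorithm 1 gives the upper bound in the second claim.

**Matching lower bound.** Let $k_0$ and $T_0$ be the values of $k$ and $T_1=T_2$ in case (i) of Theorem 4.1, so that $k_0T_0^2=\Theta(d_hS)$. That proof remains valid for smaller positive integers $k$ and $T$, and the labels then have at most $9kT^2$ bits.

If $K\ge2^9$, put $x=(\log_2K)/9$ and choose
$$k=\min\{k_0,\lfloor x\rfloor\},\qquad T=\min\{T_0,\lfloor\sqrt{x/k}\rfloor\}.$$
The labels fit into $K$ classes, and $kT^2\ge\frac14\min\{k_0T_0^2,x\}$. The counting argument shows that
$$\Omega(NkT^2)=\Omega\big((G/\epsilon)^2\min\{d_hS,\log K\}\big)$$
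bits are necessary. If $2\le K<2^9$, use $J=0$ and $k=1$, which gives $\Omega((G/\epsilon)^2)$ with binary labels. In both cases the head is common to the whole family, so it may be public. ∎
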